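# Constant-coefficient Helmholtz systems on two-dimensional meshes with $h\sim k^{-1}$ are as hard as general stencil systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear systems arising from piecewise-linear finite-element approximations of $-\Delta u-(k^2+\mathrm i\varepsilon)u=f$ on the unit square, with an impedance boundary condition. The coefficients are constant and the mesh is shape-regular and quasi-uniform. Fix $a>0$ and any sufficiently large number of points per wavelength, and let $\varepsilon=k^{2-a}$. We prove that these systems have the same worst-case arithmetic complexity exponent as arbitrary bounded-stencil systems on a planar grid with $n$ unknowns and condition number $n^{a/2}$. The same holds for $\varepsilon=0$ under the corresponding stability bound. For fixed $a$, the exponent falls by at most $O(\alpha)$ on meshes with $h\sim k^{-1-\alpha}$.

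Consequently, a solver of almost linear cost for a single $a>0$ would solve polynomially conditioned dense $m\times m$ systems, in batches of polynomial size, with $m^{2+o(1)}$ operations each. Unless that is possible, the exponent in the known condition $\varepsilon\sim k^2$ for optimal solvers cannot be lowered by any method that works on all such meshes. A similar result holds for the five-point scheme in media that converge to a constant in a Hölder norm of small order.

## 1. Introduction

This paper concerns the cost of solving the finite-element equations for the problem

$$
-\Delta u-(k^2+\mathrm i\varepsilon)u=f\ \text{ in }\Omega=(0,1)^2,\qquad \partial u/\partial n-\mathrm iku=g\ \text{ on }\partial\Omega, \tag{1.1}
$$

where $k$ is large and $0\le\varepsilon\le k^2$. We write $A_\varepsilon$ for the $P1$ Galerkin matrix and $n$ for its dimension.

Shifted-Laplacian methods [9] precondition $A_0$ by an approximate inverse of $A_\varepsilon$. Gander, Graham and Spence [13] showed that $A_\varepsilon^{-1}$ is a good preconditioner when $\varepsilon/k$ is small. Graham, Spence and Vainikko [15] showed that two-level additive Schwarz is an optimal preconditioner for $A_\varepsilon$ when $\varepsilon\sim k^2$, with estimates that are uniform over shape-regular fine meshes. The two ranges do not meet. Moreover, the multilevel solver proposed in [15] has an inner problem with $\varepsilon=k$ and $h\sim k^{-1}$, for which no optimal method is given. This raises the following question.

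> Is there any $\beta<2$ such that systems with matrix $A_\varepsilon$, $\varepsilon=k^\beta$, can be solved in $n^{1+o(1)}$ operations on every shape-regular, quasi-uniform mesh?

Problem (1.1) has constant coefficients, a convex domain and no trapped rays. We show that its finite-element matrices are nevertheless as hard as any planar stencil matrices with the same condition number. The discretisation error alone can encode an arbitrary such matrix.

### 1.1 Summary of the main results

Let $n^{e_{\rm grid}(a)}$ be the cost, up to arbitrarily small powers of $n$, of solving general systems with a bounded stencil on a planar grid and condition number $n^{a/2}$. No symmetry, sign or smoothness is assumed. Let $e_{\rm abs}(a,\alpha)$ be the corresponding exponent for $A_\varepsilon$ with $\varepsilon=k^{2-a}$ and $h=\vartheta k^{-1-\alpha}$, where $\vartheta>0$ is any sufficiently small constant. Precise definitions are in §2. Theorem 6.3 states that

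$$
e_{\rm abs}(a,0)=e_{\rm grid}(a),\qquad e_{\rm abs}(a,\alpha)\ge\big(1-C\alpha(1+1/a)\big)\,e_{\rm grid}(a), \tag{1.2}
$$

with an absolute constant $C$. These statements are unconditional.

They also hold for $A_0$, on the meshes where $A_0^{-1}$ obeys the bound that absorption $k^{2-a}$ would guarantee. For $a=1$ this is the nontrapping bound. The inequality in (1.2) holds as well for the five-point scheme with $kh=\vartheta$ and a refractive index within $k^{-\alpha}$ of $1$ in $C^{0,\alpha}$.

By Corollary 6.4, a positive answer to the question above would give a solver of almost linear cost for batches of polynomially conditioned *dense* systems. If no such solver exists, the answer is negative. It then remains negative when the number of points per wavelength grows like a small power of $k$. In contrast, if $h\sim k^{-1}$ and $\varepsilon=k^{2-o(1)}$, conjugate gradients on the normal equations already cost $n^{1+o(1)}$.

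All results are two-dimensional worst-case statements in exact arithmetic. The constant $C$ is large, so (1.2) says nothing about the pollution-free choice $h\sim k^{-3/2}$.

### 1.2 How the results are proved

In §3 an arbitrary system is rewritten as a network of lattice paths, with all its data on the diagonal. We show that small, rapidly decaying interactions in a network can be cancelled to any order by adjusting that diagonal.

A mesh perturbs the effective refractive index only by $O((kh)^2)$, so the network has to be built from very weak scatterers. The main analytical step is therefore Theorem 4.2. It gives a periodic potential of size $\delta$ that opens a complete spectral gap at a prescribed frequency. Its Green's function is dominated by nearest-neighbour couplings on a sublattice, and every constant is polynomial in $1/\delta$.

In §5 we show that every sufficiently small potential arises *exactly* from a constant-coefficient $P1$ matrix by static condensation. The pieces are assembled in §6.

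### 1.3 Literature review

Cocquet and Gander [6] showed that certain multigrid methods need $\varepsilon\sim k^2$. Schwarz theory has been extended to smaller absorption with large impedance subdomains [16]. It has also been extended to $\varepsilon=0$ with piecewise-polynomial coarse spaces [11, 14], most recently in the preasymptotic regime [12]. These two-level results count iterations and assume an exact solve on a coarse space that resolves the wavelength. The cost of that solve is left open in [14]. Our results concern total cost, for all algorithms. The pollution effect is analysed in [3], and the dependence of the invertibility of $A_0$ on the mesh in [10].

Reductions from general to structured linear systems were developed by Kyng and Zhang [17]; see also [8]. The closest work on waves is Augenstein's universality result for Maxwell's equations [1]. Structures that solve equations by scattering are also known in optics [19]. We know of no earlier hardness result for one fixed constant-coefficient Helmholtz problem, or for uniformly Hölder media. Dense systems can be solved in $m^{\omega+o(1)}$ operations [5], where $\omega$ is the exponent of matrix multiplication. Conditional lower bounds for them are given in [4].

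Three ideas below are borrowed. The cell in Lemma 3.2 is a weighted form of the classical planar crossover [18]. Simulation of one operator by resonances of another is modelled on perturbative gadgets [20]. Thin spectra obtained by concatenating periodic potentials are due to Avila [2], and their use in separable operators to Damanik, Fillman and Gorodetski [7]. Beyond thinness, we need polynomial bounds from both sides on the tunnelling amplitudes.

## 2. Variational formulation and classes of linear systems

The sesquilinear form of (1.1) is

$$
a_\varepsilon(u,v)=\int_\Omega\nabla u\cdot\nabla\bar v-(k^2+\mathrm i\varepsilon)\int_\Omega u\bar v-\mathrm ik\int_{\partial\Omega}u\bar v .
$$

In the nodal $P1$ basis its matrix is $A_\varepsilon=S-(k^2+\mathrm i\varepsilon)M-\mathrm ikN$. Here $S$, $M$ and $N$ are the stiffness, mass and boundary mass matrices, all integrated exactly.

A conforming triangulation is *admissible with width $h$* if all its triangles have diameter at most $C_{\rm sr}h$ and inradius at least $h/C_{\rm sr}$. The constant $C_{\rm sr}$ is fixed, and at least as large as the absolute constant needed in Lemma 5.3. Norms without subscripts are Euclidean or spectral. For $kh\le1$ we have $M\sim h^2I$, and taking imaginary parts gives

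$$
\|A_\varepsilon\|\lesssim1,\qquad\|A_\varepsilon-A_0\|\lesssim\varepsilon h^2,\qquad\|A_\varepsilon^{-1}\|\lesssim(\varepsilon h^2)^{-1}. \tag{2.1}
$$

A matrix indexed by a subset of $\mathbb Z^2$ has *range* $r$ if its $(i,j)$ entry vanishes for $|i-j|_\infty>r$. A *grid matrix of side $m$* is a real matrix indexed by $\{1,\dots,m\}^2$.

We count arithmetic operations and comparisons on real numbers. As usual in algebraic complexity, an algorithm may use constants that depend on the size parameter ($m$ or $k$), but not on the data. To *solve* $Au=f$ means to find $u$ with $\|Au-f\|\le\frac12\|f\|$. Repeating this $O(\log(1/\tau))$ times gives relative residual $\tau$.

**Definition 2.1.** Fix $a>0$, $0\le\alpha\le1$ and $0<\vartheta\le\vartheta_0$, where $\vartheta_0$ is the absolute constant of Lemma 5.3. Each exponent below is the infimum of the $e\ge1$ for which the stated systems can be solved in $O(n^e)$ operations.

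- $e_{\rm grid}(a)$: for each fixed range, grid matrices $K$ of side $m$ with $\|K\|\le\frac12$ and $\|K^{-1}\|\le m^a$.
- $e_{\rm abs}(a,\alpha)$: the matrices $A_\varepsilon$ with $\varepsilon=k^{2-a}$, on admissible meshes of width $h=\vartheta k^{-1-\alpha}$. The mesh is part of the input.
- $e_{\rm pure}(a,\alpha)$: the matrices $A_0$ on those of the same meshes for which $\|A_0^{-1}\|\le k^a(kh)^{-2}$.
- $e_{\rm med}(a,\alpha)$: the five-point matrices with $\varepsilon=k^{2-a}$ and $kh=\vartheta$, where $k^2$ in (1.1) is replaced by $k^2\mathfrak n(x)$, with $\mathfrak n$ real and $\|\mathfrak n-1\|_{C^{0,\alpha}}\le k^{-\alpha}$.

In the last item, "five-point" means $P1$ elements on the uniform right-angled mesh, with vertex quadrature in the mass terms.

## 3. Networks

**Definition 3.1.** Let $\ell$ be a positive multiple of $3$. Take finitely many unit edges of $\mathbb Z^2$, at most three at any vertex. Dilate them by $\ell$, and let $X$ be the set of lattice points on the dilated edges. An *$\ell$-network* is a real symmetric matrix $T$ indexed by $X$ such that:

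- for $z\ne z'$, $T_{zz'}=1$ if $|z-z'|_1=1$, and $T_{zz'}=0$ otherwise;
- $T_{zz}=1$ whenever $z$ has distance at least $2$ from $\ell\mathbb Z^2$.

In this section, hidden constants may depend on $\ell$ and on the ranges involved.

**Lemma 3.2.** *Let $\|K\|\le\frac12$ and $\|K^{-1}\|\le\kappa$, where $K$ is either (a) a grid matrix of side $m$ and range $r$, or (b) any real $m\times m$ matrix. For every $\ell$ one can compute, in $O(m^2)$ operations, an $\ell$-network $T$ in a square of side $O(m)$ such that $\|T\|\lesssim1$ and $-K^{-1}$ is a submatrix of $T^{-1}$. Moreover $\|T^{-1}\|\lesssim\kappa$ in case (a), and $\|T^{-1}\|\lesssim m\kappa$ in case (b).*

*Proof.* *Step 1: layout.* We represent the rows of $K$ by disjoint horizontal lattice segments and its columns by disjoint vertical ones, so that row $i$ meets column $j$ whenever $K_{ij}\neq0$. In case (b), use the lines of an $m\times m$ grid. In case (a), put $Q=2r+2$ and use

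$$
[Q(i_1-r),Q(i_1+r+1)]\times\{Qi_2+(i_1\bmod Q)\}
$$

for row $i$, and

$$
\{Qj_1+(j_2\bmod Q)\}\times[Q(j_2-r),Q(j_2+r+1)]
$$

for column $j$. Call each intersection a *cell*.

*Step 2: equations.* Cell $(i,j)$ has unknowns $x,s,y$ and three equations:

$$
y-s-x=\rho_1,\qquad x^+-y+s=\rho_2,\qquad s^+-y+(1-K_{ij})x=\rho_3 .
$$

Here $x^+$ belongs to the next cell up the column, and $s^+$ to the next cell to the right in the row. Set $s=0$ in the first cell of each row and $s^+=0$ in the last. Omit the second equation in the last cell of each column. The result is a square system with matrix $\mathsf C$ and right-hand side $\rho$. Eliminating $y$ gives

$$
x^+-x=\xi:=\rho_1+\rho_2,\qquad s^+-s-K_{ij}x=\chi:=\rho_1+\rho_3 . \tag{3.1}
$$

Let $\mathbf x$ collect the first $x$ of each column. If $\rho$ vanishes except that $\rho_3=-b_i$ at the end of row $i$, then $K\mathbf x=b$.

In case (a), each segment has boundedly many cells. Summing (3.1) gives $\|K\mathbf x\|\lesssim\|\rho\|$, and then $\|\mathsf C^{-1}\|\lesssim\kappa$.

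In case (b), we have $x_{ij}=\mathbf x_j+\sum_{i'<i}\xi_{i'j}$. Let $\Pi_j$ retain the coordinates with index less than $j$. For $j\le m+1$, the vector $(s_{ij})_i$ differs from $K\Pi_j\mathbf x$ by at most

$$
\sum_{i'}\|K\Pi_j\xi_{i'\cdot}\|+\sum_{j'}\|\chi_{\cdot j'}\|\lesssim\sqrt m\,\|\rho\| .
$$

Taking $j=m+1$ gives $\|\mathbf x\|\lesssim\kappa\sqrt m\|\rho\|$. Summing squares over all cells then gives $\|\mathsf C^{-1}\|\lesssim m\kappa$. In both cases $-K^{-1}$ is a submatrix of $\mathsf C^{-1}$.

*Step 3: drawing.* The graph of $\mathsf K=\begin{pmatrix}0&\mathsf C^T\\ \mathsf C&0\end{pmatrix}$ has degree at most three, and its edge weights have modulus in $[\frac12,\frac32]$. Dilate the layout by $5$. Relative to each cell, put $s,x,y$ at $(0,1),(1,0),(2,2)$, and the three equations at $(1,1),(2,3),(3,2)$. Four of the edges are then unit edges. The others follow the paths with corners

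$$
(1,1),(2,1),(2,2);\qquad(1,0),(3,0),(3,2);\qquad(0,1),(0,3),(2,3);
$$

$$
(3,2),(4,2),(4,1),\text{ then right to }s^+;\qquad(2,3),(2,4),(1,4),\text{ then up to }x^+ .
$$

These paths have bounded length and meet only at their ends.

*Step 4: unit weights.* Dilate again by $\ell$. An edge of weight $w$ becomes a path with $\Lambda\equiv2\pmod3$ inner vertices. Give them the diagonal entries $1+1/w,1,\dots,1$. The resulting tridiagonal block $\mathsf J$ has determinant $(-1)^\Lambda/w$. Hence $\|\mathsf J^{-1}\|\lesssim1$ and $-(\mathsf J^{-1})_{1\Lambda}=w$.

Eliminating the inner vertices therefore restores the edge weights. Choose the diagonal entries at the original vertices so that the Schur complement has zero diagonal. It then equals $\mathsf K$, and block inversion finishes the proof. ∎

**Lemma 3.3.** *Let $T$ be an $\ell$-network with $\|T\|\lesssim1$. Let $F$ be real symmetric with range $r$, where $1\le r\le\ell/10$. Then*

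$$
F=\mathsf D+Y^TT+TY,
$$

*where $\mathsf D$ is real diagonal, $Y$ is real with range $8r$, and $\|\mathsf D\|+\|Y\|\lesssim\|F\|$. Both can be computed in $O(|X|)$ operations.*

*Proof.* Identify symmetric matrices with quadratic forms in variables $u_z$, $z\in X$. Write $\equiv$ for equality modulo products $(Tu)_y\,u_{y'}$. It suffices to show that each monomial $u_zu_{z'}$ with $|z-z'|_\infty\le r$ is equivalent to a diagonal form, using bounded coefficients and only nearby vertices.

Consider first a path whose inner vertices have degree two. The relations $(Tu)_y=0$ at these vertices express every variable on the path, ends included, through any two consecutive ones. If an inner vertex $y$ has $T_{yy}=1$ and neighbours $y^\pm$, then

$$
2u_yu_{y^-}\equiv u_{y^+}^2-u_y^2-u_{y^-}^2 .
$$

So every quadratic form on a path containing such a vertex is equivalent to a diagonal one. Definition 3.1 supplies such a vertex nearby on every dilated edge.

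The only remaining case is that $z$ and $z'$ lie on different branches at a vertex $c$ of degree three, within distance $r$ of $c$. Let $c_1,c_2,c_3$ be the neighbours of $c$. Express $u_z$ through $u_c,u_{c_1}$, and $u_{z'}$ through $u_c,u_{c_2}$. The only product not on a single branch is $u_{c_1}u_{c_2}$. The relation at $c$ gives

$$
2u_{c_1}u_{c_2}\equiv(u_{c_3}+T_{cc}u_c)^2-u_{c_1}^2-u_{c_2}^2 ,
$$

and the first term on the right lives on the third branch.

For each monomial, the vertices used form a set of diameter at most $2r+6\le8r$. Summing over the monomials of $F$ gives the result. ∎

**Lemma 3.4 (Cancellation to any order).** *Fix an integer $L\ge1$ and put $\ell=30\cdot17^LL$. Let $T$ be an $\ell$-network with $\|T\|\lesssim1$. Let $E$ be real symmetric with zero diagonal and $|E_{zz'}|\le\delta^{|z-z'|_1}$, where $\delta\le\frac12$. In $O(|X|)$ operations one can compute a real diagonal $\mathsf D$ and a real $Z$ of bounded range such that*

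$$
\|\mathsf D\|+\|Z-I\|\lesssim\delta,\qquad\|T+\mathsf D+E-Z^TTZ\|\lesssim\delta^L .
$$

*Proof.* Truncating $E$ to range $L$ changes it by $O(\delta^L)$, so assume that $E$ has range $L$. Start from $\mathsf D=0$ and $Z=I$, and write $F=T+\mathsf D+E-Z^TTZ$.

Decompose $F=\mathsf D'+Y^TT+TY$ by Lemma 3.3, and replace $(\mathsf D,Z)$ by $(\mathsf D-\mathsf D',Z+Y)$. In terms of the old $Z$, the new remainder is

$$
-Y^TT(Z-I)-(Z-I)^TTY-Y^TTY .
$$

Its norm is $O(\delta\|F\|)$. A common bound on the ranges of $F$ and $Z$ grows by a factor of at most $17$ in each step. The choice of $\ell$ therefore allows $L$ steps. ∎

## 4. Theory of weak periodic insulators

From now on $\Delta$ is the lattice Laplacian with unit spacing. Throughout this section $\delta$ is small and $\delta\le\lambda\le1$.

We use the following standard facts about $J=-\Delta+V$ on $\ell^2(\mathbb Z)$, with $V$ real and $P$-periodic [21, Chapters 5 and 7].

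- **(F1)** The spectrum $\Sigma$ is a union of $P$ bands. For each band, the spectral measures of the $P$ sites in a period have total mass $1$.
- **(F2)** Let $\zeta(\mu)$ be the Floquet multiplier with $|\zeta|\le1$. For $\mu\notin\Sigma$ and $z\in\mathbb Z$,
$$(J-\mu)^{-1}(Pz,0)=f(\mu)\zeta(\mu)^{|z|},\qquad f(\mu)=\int\frac{d\rho(y)}{y-\mu},$$
where $\rho$ is the spectral measure of the site $0$.
- **(F3)** The function $\varphi=-\log|\zeta|$ vanishes exactly on $\Sigma$. It equals $\int\log|\mu-y|\,d\mathsf N(y)$ for a positive measure $\mathsf N$ on $\Sigma$ (the Thouless formula). Thus $\varphi$ is harmonic off $\Sigma$, concave on each real gap, and increasing in $|\Im\mu|$.

Our potential is a weak comb on a shallow staircase. Let $D\ge1$ be a constant, to be fixed below, and put

$$
q=\lceil\delta^{-7}\rceil,\quad b=q^{-2},\quad\beta_0=\frac b{\sqrt\lambda},\quad Q=\Big\lceil\frac{1000}{\beta_0}\Big\rceil,\quad\Lambda=\Big\lceil\frac{D\log(1/\delta)}{\beta_0}\Big\rceil,\quad P=2q\Lambda Q .
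$$

Divide a period into $Q$ *steps* of $2q\Lambda$ sites. On step $i$, $0\le i<Q$, set

$$
V(j)=b\,\mathbf 1_{q\mathbb Z}(j)+\frac{ib}{10q}.
$$

The height of the staircase is $\Upsilon=Qb/(10q)=(100+o(1))\sqrt\lambda/q$. Hence $0\le V\lesssim\delta^7$, so $\Sigma\subset[0,\infty)$ and every point of $[0,4]$ is within $O(\delta^7)$ of $\Sigma$. Also $\delta^{-7}\le P\le\delta^{-36}$ once $\delta$ is small in terms of $D$.

**Lemma 4.1 (Two-sided tunnelling bounds).** *Put $w=\delta^{D/7}$. There is an absolute constant $C_1$ such that, for $\delta$ small in terms of $D$:*

1. *$\Sigma\cap(-\infty,2\lambda]$ is covered by $P^2$ intervals of length $2w$;*
2. *$|\zeta(x)|\operatorname{dist}(x,\Sigma)\le w$ for real $x\le2\lambda$;*
3. *$|\zeta(x)|\ge w^{C_1}$ for $x\in[\lambda/2,\lambda]$.*

*Proof.* When the local energy $y_i=x-ib/(10q)$ lies in $(0,2]$, write

$$
y_i=2-2\cos\xi_i,\qquad\psi_i=q\xi_i,\qquad\beta_i=b/\sin\xi_i .
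$$

Use the coordinates $\big(u(j),(u(j+1)-u(j)\cos\xi_i)/\sin\xi_i\big)$. The transfer matrix $\mathsf M_i$ over $q$ sites of step $i$ is then a rotation through $\psi_i$ composed with a shear of size $\beta_i$. Its trace is $2\cos\psi_i+\beta_i\sin\psi_i$.

We claim that for each $x\le2\lambda$ some $\mathsf M_i$ has an eigenvalue of modulus at least $e^{\beta_0/6}$. If $x\le\Upsilon/2$, the last step has $y_i\le-\Upsilon/3$. Its trace is at least $2\cosh(cq\sqrt\Upsilon)$, which suffices.

If $x>\Upsilon/2$, consider $i\le Q/4$. Then $\Upsilon/4\le y_i\le2\lambda$, and so

$$
\beta_0/\sqrt2\le\beta_i=o(1),\qquad\beta_{i+1}=(1+o(1))\beta_i,\qquad\psi_i-\psi_{i+1}=(1+o(1))\beta_i/20 .
$$

These differences add up to more than $2\pi$. Hence some $\psi_i$ lies in $[\beta_i/4,3\beta_i/4]$ modulo $\pi$. For this $i$ the trace has modulus at least $2+\beta_i^2/8$, which proves the claim.

Let $(j,j+1)$ be the middle bond of the step just found. The identity $\mathsf M_i^\Lambda+\mathsf M_i^{-\Lambda}=\operatorname{tr}(\mathsf M_i^\Lambda)I$ shows that every solution of $Ju=xu$ satisfies

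$$
|u(j)|+|u(j+1)|\le w\max_{|j'-j|<P}|u(j')| .
$$

Take the Floquet solution with multiplier $\zeta(x)$, normalised in $\ell^2$ on $(j,j+P]$. The right-hand side is then at most $w/|\zeta(x)|$.

For $x\notin\Sigma$, applying $J-x$ to $u\mathbf 1_{(j,\infty)}$ gives (2). For $x\in\Sigma$, restricting $u$ to $(j,j+P]$ shows that $x$ is within $w$ of an eigenvalue of the corresponding $P\times P$ section of $J$. There are at most $P$ different sections, which gives (1).

Now let $x\in[\lambda/2,\lambda]$. Then $\beta_i\sim\beta_0$ on all steps, and the $\psi_i$ run through an interval of length $O(1)$ with spacing $\sim\beta_0$. For a large absolute constant $C$, only $O(1)$ steps have $|\sin\psi_i|\le C\beta_0$. On each of them,

$$
\|\mathsf M_i^{2\Lambda}\|\le e^{O(\beta_0\Lambda)}=\delta^{-O(D)} .
$$

On every other step, $\mathsf M_i=\cos\psi'\,I+\sin\psi'\,\mathsf R$ with $\psi'$ real and $\mathsf R^2=-I$. The matrix $\mathsf R$ is within $O(\beta_0/|\sin\psi_i|)$ of a quarter turn. All powers of $\mathsf M_i$ therefore have norm at most $1+O(\beta_0/|\sin\psi_i|)$, and the product of these bounds is $e^{O(\log Q)}=\delta^{-O(1)}$.

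The changes of coordinates between steps contribute $e^{O(\Upsilon/\lambda)}=O(1)$. So the monodromy matrix has spectral radius at most $\delta^{-O(D)}$, which is (3). ∎

**Theorem 4.2 (A weak insulator with controlled couplings).** *There is an absolute constant $C_2$ with the following property. For all small $\delta$ and all $\lambda\in[\delta,1]$, there are an integer $R\le\delta^{-C_2}$ and a real $R\mathbb Z^2$-periodic potential $W$ with $|W|\le\delta$, such that $H=-\Delta-\lambda+W$ satisfies $\|H^{-1}\|\le\delta^{-C_2}$ on $\ell^2(\mathbb Z^2)$. The function $g(z)=H^{-1}(Rz,0)$ has a common value $t$ at the four points with $|z|_1=1$, and*

$$
|g(0)|\ge2/\delta,\qquad\delta^{C_2}\le|t|\le1,\qquad|g(z)|\le|t|\,\delta^{|z|_1}\quad(|z|_1\ge2). \tag{4.1}
$$

*Proof.* *Step 1: choice of scale.* For $j\ge0$ put $\eta_j=P^{-5(j+1)}$, $\lambda_j=\lambda+10j\delta^2$, and

$$
\theta_j=\max\{|\zeta(x)|:\ x\le\lambda_j,\ \operatorname{dist}(x,\Sigma)\ge\eta_j\}.
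$$

Fix $j_0$ with $(6/5)^{j_0}\ge2C_1$. Then fix $D$ so that $w\le\eta_{j_0+1}^{200}$, which is possible because $P\le\delta^{-36}$. Both $j_0$ and $D$ are absolute constants. For small $\delta$ we have $\lambda_{j_0+1}\le3\lambda/2$, and Lemma 4.1 gives

$$
w^{C_1}\le\theta_0\le\dots\le\theta_{j_0+1}\le w^{1/2}.
$$

Consequently $\theta_j\ge\theta_{j+1}^{6/5}$ for some $j\le j_0$. Fix this $j$, and write $\theta=\theta_{j+1}$ and $\eta=\eta_{j+1}$. Then

$$
w^{C_1}\le\theta\le w/\eta\le\eta^{199}. \tag{4.2}
$$

By Lemma 4.1(1), every band meeting $(-\infty,3\lambda/2]$ has length at most $2P^2w=o(\eta)$.

*Step 2: choice of energy.* By concavity of $\varphi$, there is $x_*\in[-\eta_j,\lambda_j+\delta^2]$ with $\operatorname{dist}(x_*,\Sigma)=\eta_j$ and $|\zeta(x_*)|\ge\theta_j$. Harnack's inequality for $\varphi$ gives $|\zeta|\ge\theta^{5/4}$ within distance $\eta_j/50$ of $x_*$.

Let $\mathcal B_1$ be a band nearest to $x_*$. By (F1) we may translate $V$ so that $\rho(\mathcal B_1)\ge1/P$. This changes neither $\Sigma$ nor $\zeta$. On the same real neighbourhood of $x_*$ we then have $f'\ge1/(4P\eta_j^2)$. So it contains an interval $\mathcal I$ of length $\eta_j/100$ on which

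$$
|f|\ge1,\qquad|\zeta|\ge\theta^{5/4}. \tag{4.3}
$$

Put $y_0=\max(\lambda-x_*,0)$. Let $\chi$ be a fixed smooth bump, rescaled to have support $[y_0-\delta^2,y_0+\delta^2]$. The free spectral density is bounded below on $[0,4]$, and $\|\chi(J)-\chi(-\Delta)\|\lesssim\|V\|_\infty\delta^{-2}\lesssim\delta^5$. Thus $\int\chi\,d\rho\gtrsim\delta^2$. It follows that some band $\mathcal B_2$ has $\rho(\mathcal B_2)\ge P^{-2}$ and contains a point $y_2$ with $|y_2-y_0|\le\delta^2$.

Let $\mathcal I'$ be the middle half of $y_2+\mathcal I$, with centre $\nu_c$. Every $\nu\in\mathcal I'$ satisfies

$$
\nu-\mathcal B_2\subset\mathcal I,\qquad\lambda-2\delta^2\le\nu\le\lambda_j+3\delta^2 . \tag{4.4}
$$

Put $\Phi(\mu)=\int(y-\mu)^{-1}d(\rho*\rho)(y)$. We claim that $\nu\in\mathcal I'$ can be chosen with

$$
\operatorname{dist}(\nu,\Sigma+\Sigma)\ge3\eta,\qquad|\Phi(\nu)|\ge3/\delta . \tag{4.5}
$$

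By Lemma 4.1(1), the first condition excludes a set of measure $O(P^4\eta)=o(\eta_j)$.

For the second, note that $\rho*\rho$ has mass at least $P^{-3}$ within $3\eta_j$ of $\nu_c$. Hence $\Im\Phi(\nu_c+\mathrm i\eta_j)\ge P^2/10$. Consider the angle subtended at $\Phi(\mu)$ by $[-3/\delta,3/\delta]$. It is a bounded nonnegative harmonic function of $\mu$ in the upper half-plane. It tends to $\pi$ at every real point outside $\Sigma+\Sigma$ where $|\Phi|<3/\delta$, and its value at $\nu_c+\mathrm i\eta_j$ is $O(\delta^{-1}P^{-2})$. By Poisson's formula, those points have measure $o(\eta_j)$ in $\mathcal I'$. This proves the claim.

*Step 3: upper bounds.* For $v\in\{0,\eta/10\}$, put $J_v=J+v\mathbf 1_{P+2P\mathbb Z}$ and

$$
H_v=J_v\otimes I+I\otimes J_v-\nu,\qquad R=2P,\qquad g_v(z)=H_v^{-1}(Rz,0).
$$

By (4.4), $H_v=-\Delta-\lambda+W$ with $|W|\lesssim\delta^2$. By (4.5), $\|H_v^{-1}\|\le1/\eta$. By periodicity and symmetry, $g_v$ has a common value $t_v$ on $|z|_1=1$.

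Choose $x_1\in[\nu+\delta^2,\nu+2\delta^2]$ at distance at least $\eta$ from $\Sigma$, and put

$$
\mathcal U=\{x\in\mathbb R:\operatorname{dist}(x,\Sigma)<\eta\}\cup(x_1,\infty).
$$

This set contains the spectrum of $J_v$ and has at most $2P+1$ boundary points. All points of $\partial\mathcal U$ and of $\nu-\overline{\mathcal U}$ lie below $\lambda_{j+1}$, at distance at least $\eta$ from $\Sigma$. By (F3), whenever $\Re\mu$ is such a point,

$$
|\zeta(\mu)|\le\theta,\qquad|f(\mu)|\le(\eta^2+|\Im\mu|^2)^{-1/2},\qquad|vf(\mu)|\le\tfrac1{10}. \tag{4.6}
$$

For these $\mu$ we compute $G_v(z;\mu)=(J_v-\mu)^{-1}(Rz,0)$. By (F2), the restriction of $(J-\mu)^{-1}$ to $P\mathbb Z$ has inverse

$$
\frac1{f(1-\zeta^2)}\operatorname{tridiag}(-\zeta,\,1+\zeta^2,\,-\zeta).
$$

Passing to $J_v$ adds $v$ at the odd sites. Eliminating those sites leaves a constant tridiagonal matrix again, and gives

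$$
G_v(z;\mu)=f_v\zeta_v^{|z|},\qquad f_v=f\,(1+O(\theta^2)),\qquad\zeta_v=\frac{\zeta^2}{1+vf}\,(1+O(\theta^2)). \tag{4.7}
$$

At zeros of $f$ this holds by continuity.

The spectral theorem and Cauchy's formula give

$$
g_v(z)=-\frac1{2\pi\mathrm i}\int_{\partial(\mathcal U+\mathrm i\mathbb R)}G_v(z_1;\nu-\mu)\,G_v(z_2;\mu)\,d\mu. \tag{4.8}
$$

The contour consists of at most $2P+1$ vertical lines. By (4.6) and (4.7), $|g_v(z)|\lesssim(P/\eta)(2\theta^2)^{|z|_1}$. Using (4.2), we obtain

$$
|g_v(z)|\le\theta^{1.9|z|_1}\quad(z\ne0). \tag{4.9}
$$

In the same way $g_v(0)=\Phi(\nu)+O(P\theta^2/\eta)$, so $|g_v(0)|\ge2/\delta$.

*Step 4: the lower bound.* Insert (4.7) into (4.8) with $z=(1,0)$, and evaluate the main term by Cauchy's formula:

$$
t_v=\int\Big(\frac{f\zeta^2}{1+vf}\Big)(\nu-y)\,d\rho(y)+O(P\theta^4/\eta).
$$

This integrand may change sign, but the difference between the two choices of $v$ does not. For $v=\eta/10$, (4.3) and (4.4) give

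$$
\begin{aligned}
t_0-t_v&=\int\Big(\frac{vf^2\zeta^2}{1+vf}\Big)(\nu-y)\,d\rho(y)+O(P\theta^4/\eta)\\
&\ge\frac{\eta\,\theta^{5/2}}{11P^2}-O(P\theta^4/\eta)\ \ge\ 2\theta^{2.6}.
\end{aligned}
$$

So $|t_v|\ge\theta^{2.6}$ for one of the two choices of $v$. Take $H=H_v$ for that choice. For $|z|_1\ge2$, (4.9) gives $|g(z)|/|t|\le\theta^{0.6|z|_1}\le\delta^{|z|_1}$. Finally, $R$, $1/\eta$ and $1/\theta$ are bounded by absolute powers of $1/\delta$. ∎

## 5. Meshes that realise a potential

Let $\mathcal N=\{0,\dots,n_1\}\times\{0,\dots,n_2\}$. Denote its boundary nodes by $\Gamma_0$, the next layer by $\Gamma_1$, and the remaining nodes by $\mathcal N^\circ$.

**Definition 5.1.** A matrix $B_0$ on $\mathcal N$, with range $1$ and bounded entries, is *$\lambda$-standard* if, with absolute constants:

- **(B1)** its columns indexed by $\mathcal N^\circ$ are those of $-\Delta-\lambda$;
- **(B2)** $|\Im\langle B_0u,u\rangle|\gtrsim\lambda^{1/2}\|u\|_{\Gamma_0}^2$;
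- **(B3)** $\|u\|_{\Gamma_1}\lesssim\|B_0u\|_{\Gamma_0}+\|u\|_{\Gamma_0}$.

The five-point matrix with $\mathfrak n=1$ and $\varepsilon=0$ is $(kh)^2$-standard.

Let $\tau(d,s)$ be the triangle with vertices $P_0=(d,s)$, $P_1=(0,0)$ and $P_2=(d,1+s)$. Let $\phi=(\phi_0,\phi_1,\phi_2)^T$ be its barycentric coordinates. Subdivide the triangle using interior nodes only, and eliminate these nodes from the $P1$ matrix of $\int|\nabla u|^2-\lambda|u|^2$.

Linear functions are orthogonal, in the Dirichlet form, to functions vanishing on $\partial\tau$. The resulting $3\times3$ matrix is therefore

$$
\mathsf E=S_\tau-\lambda M_\tau-\lambda^2\mathsf G,\qquad\mathsf G=\mathsf b^T(S_{\rm int}-\lambda M_{\rm int})^{-1}\mathsf b . \tag{5.1}
$$

Here $S_\tau,M_\tau$ are the element matrices of the undivided triangle, and $S_{\rm int},M_{\rm int}$ belong to the interior hat functions. The matrix $\mathsf b$ contains the $L^2$ products of these hat functions with the $\phi_i$.

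**Lemma 5.2.** *There are a symmetric matrix $\mathsf G_*$ and a uniformly shape-regular family of subdivisions with fixed connectivity, such that the following holds. For $(d,s,\lambda)$ near $(1,0,0)$, every real symmetric $\mathsf G$ near $\mathsf G_*$ occurs in (5.1). The subdivision depends smoothly on $\mathsf G$, and can be computed to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ operations.*

*Proof.* Work first at $(d,s,\lambda)=(1,0,0)$. Choose six interior points that lie on no conic. Choose a subdivision containing six triangles $\tau_1,\dots,\tau_6$ so close to these points that no conic meets all six. Split $\tau_i$ into three at a point on one of its medians, a fraction $p_i\in(0,1)$ of the way from the side to the opposite vertex.

The six new hat functions $\omega_i$ are orthogonal, in the Dirichlet form, to each other and to the old $P1$ space. Therefore

$$
\mathsf G(p)=\mathsf G_{\rm old}+\sum_{i=1}^6\frac{(|\tau_i|/3)^2}{\|\nabla\omega_i\|_{L^2}^2}\,\phi(y_i)\phi(y_i)^T,
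$$

where $y_i\in\tau_i$ is the centre of mass of $\omega_i$, an affine function of $p_i$.

The quantity $\|\nabla\omega_i\|_{L^2}^2$ is the sum, over the sides of $\tau_i$, of the length of the side divided by twice the height of the new node above it. So the scalar coefficient in $\mathsf G(p)$ extends smoothly to $p_i=0$, where it has a simple zero. At $p=0$, the derivative $\partial\mathsf G/\partial p_i$ is thus a positive multiple of $\phi(y_i)\phi(y_i)^T$. These six matrices span the symmetric matrices, because no conic contains all the $y_i$.

By continuity, the Jacobian is invertible at some $p_*\in(0,1)^6$. Put $\mathsf G_*=\mathsf G(p_*)$, transfer the subdivisions affinely to $\tau(d,s)$, and apply the implicit function theorem. The map $\mathsf G$ is rational, and Newton's iteration with the Jacobian frozen at $p_*$ is a contraction near $p_*$. ∎

**Lemma 5.3 (Exact realisation).** *There are absolute constants $\vartheta_0\le\frac12$, $c_0>0$ and $C_{\rm sr}$ with the following property. Let $h$ be small and $\lambda=(kh)^2\le\vartheta_0^2$. Then there are numbers $\gamma=1+O(\lambda)$ and $\lambda'=\lambda+O(\lambda^2)$, and a $\lambda'$-standard matrix $B_0$ with $n_1,n_2\sim1/h$, for which the following holds.*

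*For every real $\mathcal W$ supported in $\mathcal N^\circ$ with $|\mathcal W|\le c_0\lambda^2$, there is an admissible mesh of width $h$ on which $A_0$ has the Schur complement*

$$
\gamma\,(B_0+\operatorname{diag}\mathcal W).
$$

*The eliminated block has uniformly bounded inverse.*

*Proof.* The off-diagonal entries of $M_\tau$ all equal $d/24$, and the cotangent formula gives

$$
(S_\tau)_{12}=\frac s{2d},\qquad(S_\tau)_{01}=-\frac{1+s}{2d},\qquad(S_\tau)_{02}=-\frac{d^2+s+s^2}{2d}.
$$

With $\mathsf G=\mathsf G_*$, the conditions $\mathsf E_{12}=0$ and $\mathsf E_{01}=\mathsf E_{02}$ therefore read

$$
\frac s{2d}=\frac{\lambda d}{24}+\lambda^2(\mathsf G_*)_{12},\qquad\frac{d^2+s^2-1}{2d}=\lambda^2\big((\mathsf G_*)_{01}-(\mathsf G_*)_{02}\big).
$$

By the implicit function theorem they have a solution with $d=1+O(\lambda^2)$ and $s=O(\lambda)$.

Put $n_1=\lfloor1/(dh)\rfloor$ and $n_2=\lfloor1/h\rfloor$, and place node $(i,j)$ at

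$$
h\,\big(di,\ j+s\,(i\bmod2)\big).
$$

The cells are parallelograms, and neighbouring columns are mirror images. Cut each cell into two congruent copies of $h\tau(d,s)$. Then move the nodes of $\Gamma_0$ horizontally or vertically onto $\partial\Omega$, with corners going to corners. Every cell is now within $O(\lambda h)$ of a rectangle with sides between $h/2$ and $3h$.

Subdivide the triangles that meet $\Gamma_0$ using $p_*$. Subdivide all the others so that $\mathsf G=\mathsf G_*$. The mesh is admissible. For small $\lambda$, the block of the added nodes is uniformly positive definite. Eliminate it.

Consider a column of the Schur complement indexed by $\mathcal N^\circ$. The entries along cell diagonals are $2\mathsf E_{12}=0$. The four entries along cell sides equal $2\mathsf E_{01}=:-\gamma$. The node occurs twice in each of the roles $P_0,P_1,P_2$, so the column sum is $2\sum_{i,j}\mathsf E_{ij}=-\lambda+O(\lambda^2)$. Dividing the Schur complement by $\gamma$ gives a matrix $B_0$ satisfying (B1) with $\lambda'=\lambda+O(\lambda^2)$.

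No nodes were added on $\partial\Omega$, so the imaginary part of $\gamma B_0$ is $-kN$. This gives (B2).

Each $y\in\Gamma_1$ is joined by a cell side to some $y'\in\Gamma_0$. In row $y'$, the entry in column $y$ has modulus $\gtrsim1$. Any other entry of that row outside $\Gamma_0$ belongs to a cell diagonal and is $O(\lambda)$. Hence

$$
\|u\|_{\Gamma_1}\lesssim\|B_0u\|_{\Gamma_0}+\|u\|_{\Gamma_0}+\lambda\|u\|_{\Gamma_1},
$$

which gives (B3) for small $\vartheta_0$.

Finally, each $x\in\mathcal N^\circ$ is the vertex $P_0$ of two triangles. In both, use Lemma 5.2 to subtract $\gamma\mathcal W(x)/(2\lambda^2)$ from $\mathsf G_{00}$, keeping the other entries fixed. This adds $\gamma\mathcal W(x)$ to the diagonal of the Schur complement at $x$, and changes none of its other entries. ∎

## 6. Matrices and the cost of solving them

**Lemma 6.1.** *Let $B_0$ be $\lambda$-standard, let $W$ and $H$ be as in Theorem 4.2, and put $B=B_0+\operatorname{diag}(W\mathbf 1_{\mathcal N^\circ})$. Then $\|B^{-1}\|\lesssim\lambda^{-1/2}\|H^{-1}\|^2$.*

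*Moreover, for every fixed $L'$, the restrictions of $B^{-1}$ and $H^{-1}$ to the nodes at distance at least $\delta^{-2C_2-1}$ from $\Gamma_0$ differ in norm by $O(\delta^{L'})$.*

*Proof.* Extend $u$ by zero to $\mathbb Z^2$. Using (B1), and then (B3) and (B2),

$$
\|Hu\|\lesssim\|Bu\|+\|u\|_{\Gamma_0\cup\Gamma_1}\lesssim\|Bu\|+\lambda^{-1/4}\|Bu\|^{1/2}\|u\|^{1/2}.
$$

Together with $\|u\|\le\|H^{-1}\|\|Hu\|$, this gives the first claim.

For the second, note that $\|H\|\le10$, and put

$$
\widetilde G=\frac H{100}\sum_{i<p}\Big(I-\frac{H^2}{100}\Big)^i,\qquad p=\lfloor\delta^{-2C_2-1}/4\rfloor .
$$

Then $\|I-H\widetilde G\|\le e^{-c/\delta}$, and $\widetilde G$ has range $2p$. If $f$ is supported on the stated nodes, then $\widetilde Gf$ is supported in $\mathcal N^\circ$, so $B\widetilde Gf=H\widetilde Gf$. Both $B^{-1}f$ and $H^{-1}f$ are therefore within $O(\delta^{L'})\|f\|$ of $\widetilde Gf$. ∎

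**Theorem 6.2 (Embedding).** *There is an absolute constant $C_0$ with the following property. Fix $r,c,\sigma>0$ and let $m$ be large. Let $K$ be a grid matrix of side $m$ and range $r$, with $\|K\|\le\frac12$ and $\|K^{-1}\|\le\kappa\le m^c$. Suppose that*

$$
m^{-\sigma}\le kh\le\vartheta_0,\qquad h\le m^{-1-C_0\sigma}.
$$

*Then in $O(h^{-2}\log m)$ operations one can compute an admissible mesh of width $h$, and matrices $X_0,X_1,X_2$ with norm $O(1)$ and $O(m^2)$ nonzero entries, such that*

$$
\|A_0^{-1}\|\le m^{C_0\sigma}\kappa,\qquad\|K^{-1}-X_0-X_1A_0^{-1}X_2\|\le1/m . \tag{6.1}
$$

*If $1/h$ is an integer, the same holds for a five-point matrix with $|\mathfrak n-1|\le2m^{-5\sigma}(kh)^{-2}$.*

*Proof.* Put $\delta=m^{-5\sigma}$, and fix $L$ with $\delta^L\le m^{-2c-2}$. Take $B_0,\gamma,\lambda'$ from Lemma 5.3. Apply Theorem 4.2 with $\lambda'$ in place of $\lambda$, and let $B$ be as in Lemma 6.1.

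Let $T$ be the network of Lemma 3.2(a), with $\ell$ as in Lemma 3.4. If $C_0$ is large enough, a translate of $RX$ by an element of $R\mathbb Z^2$ lies in $\mathcal N$, at distance at least $\delta^{-2C_2-1}$ from $\Gamma_0$. Let $U$ be extension by zero from these nodes.

Put $E_{zz'}=g(z-z')/t$ for $|z-z'|_1\ge2$, and $E_{zz'}=0$ otherwise. By (4.1), Lemma 3.4 applies and provides $\mathsf D$ and $Z$. Define a real diagonal matrix $\mathsf V$ by

$$
\mathsf V_{zz}^{-1}=t\,(T_{zz}+\mathsf D_{zz})-g(0).
$$

Then $\|\mathsf V\|\le\delta$ by (4.1), and $\mathsf V^{-1}+U^TH^{-1}U=t(T+\mathsf D+E)$. Lemmas 3.4 and 6.1 give

$$
\Theta:=\mathsf V^{-1}+U^TB^{-1}U=t\,\big(Z^TTZ+O(\delta^L)\big).
$$

Since $\|T^{-1}\|\lesssim\kappa$, it follows that

$$
\|\Theta^{-1}\|\lesssim\kappa/|t|,\qquad tZ\Theta^{-1}Z^T=T^{-1}+O(m^{-2}). \tag{6.2}
$$

Put $\widehat A=B+U\mathsf VU^T$. The Woodbury formula gives

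$$
\widehat A^{-1}=B^{-1}-B^{-1}U\Theta^{-1}U^TB^{-1},\qquad\Theta^{-1}=\mathsf V-\mathsf VU^T\widehat A^{-1}U\mathsf V . \tag{6.3}
$$

In particular $\|\widehat A^{-1}\|\lesssim\delta^{-5C_2-1}\kappa$.

Now $\widehat A=B_0+\operatorname{diag}\mathcal W$, where $|\mathcal W|\le2\delta\le c_0(kh)^4$ for large $m$. By Lemma 5.3, $\gamma\widehat A$ is a Schur complement of $A_0$ on an admissible mesh. Thus $\gamma^{-1}\widehat A^{-1}$ is a submatrix of $A_0^{-1}$, and $\|A_0^{-1}\|\lesssim\|\widehat A^{-1}\|$. This proves the first bound in (6.1).

The second bound follows, with error $O(m^{-2})$, by inserting (6.3) into (6.2) and selecting the submatrix $-K^{-1}$ of $T^{-1}$.

Since $\|A_0^{-1}\|$ is polynomial in $m$, both bounds survive if the subdivisions are computed only to accuracy $m^{-C}$, for a large constant $C$. This takes $O(\log m)$ operations per triangle.

For the five-point scheme, take $B_0$ to be its matrix with $\mathfrak n=1$ and $\varepsilon=0$. Take $\gamma=1$ and $\lambda'=(kh)^2$, and let $\mathfrak n$ be the piecewise-linear interpolant of $1-\mathcal W/(kh)^2$. ∎

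**Theorem 6.3 (Main result).** *For every $a>0$ and $0<\vartheta\le\vartheta_0$,*

$$
e_{\rm abs}(a,0)=e_{\rm pure}(a,0)=e_{\rm grid}(a).
$$

*Furthermore, there is an absolute constant $C$ such that, for $0\le\alpha\le1$,*

$$
\min\{e_{\rm abs}(a,\alpha),\,e_{\rm pure}(a,\alpha),\,e_{\rm med}(a,\alpha)\}\ \ge\ \big(1-C\alpha(1+1/a)\big)\,e_{\rm grid}(a).
$$

*Proof.* We first prove the inequality, with $C=C_0+1$. We may assume that its right-hand side is positive. Choose $\alpha'>\alpha$ close to $\alpha$, and put

$$
\mu=\big(1-C_0\alpha'(1+1/a)\big)^{-1},\qquad\sigma=\mu\alpha' .
$$

Then $\mu=1+C_0\sigma(1+1/a)$. Hence $\mu>1+C_0\sigma$ and $\mu a>a+C_0\sigma$.

Let $K$ belong to the class defining $e_{\rm grid}(a)$. Choose $k\sim m^\mu$, and choose $h$ as in Definition 2.1. Theorem 6.2 applies for large $m$, and gives

$$
\|A_0^{-1}\|\le m^{a+C_0\sigma}=o(k^a).
$$

So the finite-element matrix $A_0$ belongs to the class defining $e_{\rm pure}(a,\alpha)$. In the five-point case, $\|\mathfrak n-1\|_{C^{0,\alpha}}\lesssim k^{\alpha-5\alpha'}=o(k^{-\alpha})$, as required.

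For $\varepsilon=k^{2-a}$ we have $\|A_\varepsilon-A_0\|\|A_0^{-1}\|=o(1)$ by (2.1). Thus $\|A_\varepsilon u-f\|\le\frac12\|f\|$ implies $\|u\|\le3\|A_0^{-1}\|\|f\|$, and then $\|A_0u-f\|\le\frac34\|f\|$.

In each of the three classes, $O(\log m)$ calls to a solver therefore apply $A_0^{-1}$ with error at most $1/m$. By (6.1), after taking real parts, this solves a system with matrix $K$. Since $n\lesssim m^{2\mu(1+\alpha)}$, a solver with exponent $e$ gives $e_{\rm grid}(a)\le\mu(1+\alpha)e$. Letting $\alpha'\downarrow\alpha$ proves the inequality.

It remains to show that $e_{\rm abs}(a,0)$ and $e_{\rm pure}(a,0)$ are at most $e_{\rm grid}(a)$. The nodes of an admissible mesh are at mutual distance $\gtrsim h$. So the real and imaginary parts of the unknowns can be assigned to distinct nearby points of a grid of spacing $\sim h$, in $O(n\log n)$ operations. Pad with the identity and rescale by a constant.

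This gives a grid matrix of side $\sim k$, with bounded range and norm at most $\frac12$. Its inverse has norm $O(k^a)$, by (2.1) or by the definition of $e_{\rm pure}$. Enlarging the grid by a constant factor puts it in the class defining $e_{\rm grid}(a)$. ∎

To state the last result, we formulate a hypothesis about dense matrices. It would be false if $\omega=2$, and we do not prove it.

> **(D)** There are $b,\epsilon>0$ such that real $m\times m$ systems with $\|K\|\le\frac12$ and $\|K^{-1}\|\le m^b$ cannot be solved in $O(m^{2+\epsilon})$ operations per system, even in batches of polynomial size.

**Corollary 6.4 (Dense systems and the absorption threshold).** *Let $a>0$.*

1. *Let $e=e_{\rm abs}(a,0)$, and let $b>0$ satisfy $b\ge a-1$. Any $\lceil m^{2(1+b)/a-2}\rceil$ real $m\times m$ systems with $\|K\|\le\frac12$ and $\|K^{-1}\|\le m^b$ can be solved in*
$$m^{2+2(1+b)(e-1)/a+o(1)}$$
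*operations per system. For $b=a-1$ the batch is a single system.*
2. *Assume (D). Then there is $\alpha_0=\alpha_0(a)>0$ such that $e_{\rm abs}(a,\alpha)$, $e_{\rm pure}(a,\alpha)$ and $e_{\rm med}(a,\alpha)$ all exceed $1$ for $0\le\alpha\le\alpha_0$.*

*Proof.* Apply Lemma 3.2(b) with $\ell=3$ to each system. Place the networks side by side in a grid of side $m'=C'm^{(1+b)/a}$, pad with the identity, and rescale. The resulting matrix has range $1$, and its inverse has norm $O(m^{1+b})$. This is at most $(m')^a$ if the constant $C'$ is large.

Normalise each right-hand side, and solve the combined system to a sufficiently small polynomial accuracy. By Theorem 6.3 this costs $(m')^{2e+o(1)}$. Dividing by the number of systems gives (1).

If $e_{\rm grid}(a)=1$, then (1) contradicts (D). So (D) implies $e_{\rm grid}(a)>1$, and (2) follows from Theorem 6.3. ∎

**Remark 6.5.** For given $k$ and $h$, all the meshes in Theorem 6.2 have the same connectivity. Their nodes lie within $O(hm^{-\sigma})$ of those of a single mesh, which is periodic away from $\partial\Omega$. The whole matrix $K$ is carried by these small displacements.
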